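\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\hA}{\widehat{A}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The cost of bounded stepsizes in forward-backward splitting\\ without Lipschitz continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Some forward-backward methods for systems of monotone inclusions avoid Lipschitz assumptions while keeping the stepsize of the resolvent in a fixed compact subinterval of $(0,\infty)$. Their linesearch uses bounded selections of the set-valued operator. We determine how efficient this design can be. Let $A$ be monotone and $\nu$-H\"older continuous, let $B$ be maximal monotone with bounded range, and let the task be to find $x$ with $\dist(0,(A+B)(x))\le\eps$. In the worst case over all dimensions, every deterministic method with such stepsizes needs either $\Omega(\eps^{-\max\{1,1/\nu-1\}})$ resolvents or $\Omega(\eps^{-2})$ selections, even if it knows $A$. With free stepsizes, $O(\eps^{-1})$ resolvents and no selections suffice. For a single inclusion, two variants of one algorithm attain the two alternatives up to logarithmic factors, and the first up to a constant if $\nu\ne1/2$. If evaluations of $A$ are also counted, bounded stepsizes preserve the optimal order of complexity if and only if $\nu\ge\sqrt2-1$.
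\end{abstract}

\section{Introduction}
Throughout, $\RR^n$ carries the Euclidean inner product $\la\cdot,\cdot\ra$ and norm $\|\cdot\|$. We write $B[0,R]$ for the closed ball of radius $R$ about the origin, $P_X$ for the projection onto a closed convex set $X$, and $Gr(T)$ for the graph of an operator $T$. If $B$ is maximal monotone, $J_\beta:=(I+\beta B)^{-1}$ is its resolvent with \emph{stepsize} $\beta>0$. A \emph{modulus} is a continuous, concave, strictly increasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$; thus $\omega(t)/t$ is nonincreasing. An operator $A$ \emph{has modulus} $\omega$ if $\|A(x)-A(y)\|\le\omega(\|x-y\|)$ for all $x,y$.

D\'iaz Mill\'an \cite{dm} considers the system
\begin{equation}\label{system}
\text{find } x\in\RR^n \text{ such that } 0\in(A_i+B_i)(x),\qquad i=1,\dots,m,
\end{equation}
with $A_i$ monotone and continuous and $B_i$ maximal monotone. When no Lipschitz constant is available, Tseng's method \cite{tseng} reduces the stepsize and computes a new resolvent at every trial. The algorithms of \cite{dm}, like those of \cite{bcdm,dm2}, follow the search strategy of Iusem and Svaiter \cite{is}. They keep all stepsizes in an interval $[\check\beta,\hat\beta]\subset(0,\infty)$, compute one resolvent per component and iteration, and search along a segment using selections $u\in B_i(y)\cap B[0,R]$. Their purpose is to save resolvents, and \cite{dm} proves convergence without a rate.

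We ask how far these algorithms can be improved by any deterministic method built from the same three operations: forward evaluations, bounded selections, and resolvents with stepsizes in $[\check\beta,\hat\beta]$. Linesearches, projection steps and memory are unrestricted. We treat one inclusion $0\in(A+B)(x)$, with $B$ of bounded range, measure accuracy by
\[
\res(x):=\dist\big(0,A(x)+B(x)\big),
\]
and take the worst case over all dimensions. Our lower bounds hold for \eqref{system} with any $m$, since zero components can be added. Our upper bounds are for $m=1$.

Let $A$ be $\nu$-H\"older continuous, $0<\nu\le1$. We prove that reaching $\res(x)\le\eps$ requires
\[
\text{either}\quad \Omega\big(\eps^{-\max\{1,\,1/\nu-1\}}\big)\ \text{resolvents}\qquad\text{or}\qquad\Omega(\eps^{-2})\ \text{selections}
\]
(Theorem~\ref{main}). The first bound is attained without selections, with a loss of $\log^2(1/\eps)$ at $\nu=1/2$ only. The second is attained, up to $\log^3(1/\eps)$, with one resolvent in the whole run. Thus interleaving the two operations, as the linesearch of \cite{dm} does, cannot improve the exponents. With free stepsizes $O(1/\eps)$ resolvents suffice for every $\nu$, so the restriction has a polynomial price as soon as $\nu<1/2$. If all three operations are counted, the optimal exponent of $1/\eps$ is
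\begin{equation}\label{diagram}
\begin{cases}
2/(1+\nu),&\sqrt2-1\le\nu\le1,\\
1/\nu-1,&1/3\le\nu\le\sqrt2-1,\\
2,&0<\nu\le1/3,
\end{cases}
\end{equation}
against $2/(1+\nu)$ with free stepsizes. These results come from bounds for an arbitrary modulus, where the price in resolvents can be exponential. The same bounds show how many different stepsizes are needed to restore the order $1/\eps$ (Theorem~\ref{few}).

For Lipschitz $A$, the optimal order for the residual is $1/\eps$ \cite{diak,yoonryu,cai}, reached with stepsizes tied to the Lipschitz constant. See \cite{parkryu} for exact bounds for fixed point problems and \cite{jiangyoon} for recent higher-order results. For H\"older operators the exponent $2/(1+\nu)$ is familiar from gap estimates \cite{nem}, and we do not regard it as new. Zhang \cite{zhang} studies rates of Tseng's method and its accelerations for H\"older inclusions. The effect of a badly scaled stepsize on one particular method, Douglas--Rachford splitting, is known sharply under strong monotonicity \cite{gis}. We know of no earlier lower bound that measures, for all deterministic methods, the cost of keeping stepsizes away from zero, or that covers resolvents and selections together.

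Our lower bound uses a resisting oracle with new orthogonal directions, as in \cite{ny}. Its main ingredient is one auxiliary graph point per call, which makes the answer uninformative for every stepsize while $B$ stays bounded. Our algorithm combines recursive regularization \cite{az,chenluo}, Peaceman--Rachford splitting \cite{lm}, Tseng's step, and inner loops in the manner of sliding methods \cite{lanouyang,nguyen}.

\section{Preliminaries}
We begin with three known results, and then fix the model of computation.

\begin{proposition}\label{minty}
Let $T$ be maximal monotone on $\RR^n$ and let $\lambda>0$.
\begin{enumerate}
\item For each $z$ there is a unique $(y,v)\in Gr(T)$ with $y+\lambda v=z$. The maps $z\mapsto y$ and $z\mapsto2y-z$ are nonexpansive.
\item The Yosida approximation $T_\lambda:z\mapsto v$ is maximal monotone and $1/\lambda$-Lipschitz.
\item If $A:\RR^n\to\RR^n$ is monotone and continuous, then $A+T$ is maximal monotone. If $A$ is also strongly monotone, then $A+T$ has a unique zero.
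\end{enumerate}
\end{proposition}
\begin{proof} See Chapters 21, 23 and 25 of \cite{bc}. \end{proof}

\begin{proposition}\label{extension}
Every nonempty monotone subset of $\RR^n\times B[0,M]$ lies in the graph of a maximal monotone operator with range in $B[0,M]$.
\end{proposition}
\begin{proof} Apply the Debrunner--Flor theorem, in the form of Section 21.2 of \cite{bc}, to the inverse set. \end{proof}

\begin{proposition}\label{halpern}
Let $\Phi:\RR^n\to\RR^n$ be nonexpansive with a fixed point $\zeta^\circ$, and let
\begin{equation}\label{halp}
\zeta^{j+1}=\tfrac1{j+2}\zeta^0+\tfrac{j+1}{j+2}\Phi(\zeta^j).
\end{equation}
Then $\|\zeta^j-\Phi(\zeta^j)\|\le2\|\zeta^0-\zeta^\circ\|/(j+1)$.
\end{proposition}
\begin{proof} See \cite{lieder}. \end{proof}

\begin{definition}
Let $\omega$ be a modulus, $D>0$ and $R\ge\omega(D)$. The class $\mcC(\omega,D,R)$ consists of the pairs $(A,B)$, in any dimension $n$, such that $A:\RR^n\to\RR^n$ is monotone with modulus $\omega$, $B$ is maximal monotone with range in $B[0,R]$, and $A+B$ has a zero in $B[0,D]$. Such a $B$ has full domain. For $\nu\in(0,1]$ and a fixed $R\ge1$ we put $\mcC_\nu:=\mcC(t^\nu,1,R)$.
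\end{definition}

\begin{definition}
A \emph{call} $(\beta,z)$, with $\beta\ge0$, returns a pair $(y,v)\in Gr(B)$ with $y+\beta v=z$. It is a \emph{resolvent} with stepsize $\beta$ if $\beta>0$, and a \emph{selection} if $\beta=0$. An \emph{$\eps$-method} for a class is a deterministic procedure that knows $n$, $\eps$ and the class, adaptively evaluates $A$ and makes calls, and on every pair of the class stops with a point of residual at most $\eps$, whichever selections are returned. We denote by $N_A$, $N_J$ and $N_S$ its worst-case numbers of evaluations of $A$, resolvents and selections.
\end{definition}

The quality of a stepsize $\beta$ at distance $r$ from a solution will be measured by
\[
\kappa(r,\beta):=\frac r\beta+\frac{\beta\,\omega(r)^2}{r}\ \ge\ 2\omega(r),
\]
with equality for $\beta=r/\omega(r)$. Asymptotic notation refers to $\eps\to0$, with the class and $\check\beta,\hat\beta$ fixed.

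\section{The Algorithm}
Let $0<\eps<\omega(D)$ and $r_\ell:=2^{-\ell}D$. The algorithm has $L$ stages, with tolerances $\eps_0,\dots,\eps_{L-1}>0$ whose sum is at most $\eps$. Stage $\ell$ works with
\[
\hA_\ell(x):=A(x)+\sum_{j=0}^{\ell}\frac{\eps_j}{r_j}(x-x^j).
\]
This operator is $(\eps_\ell/r_\ell)$-strongly monotone and has modulus $\omega_\ell(t):=\omega(t)+\eps t/r_\ell$. Within the stage we write $r=r_\ell$, define $\tau>0$ by $\tau\omega_\ell(\tau)=\eps_\ell r/10$, and put
\[
\gamma:=\frac r{\omega_\ell(r)},\qquad \rho:=\frac{\tau}{\omega_\ell(\tau)},\qquad
K:=\Big\lceil\frac{20\,\omega_\ell(r)}{\eps_\ell}\Big\rceil,\qquad K_A:=\Big\lceil\frac{r^2}{\tau^2K}\Big\rceil .
\]
A \emph{forward step} with anchor $z$ produces a point $p$ and replaces the state $y$ by $y^+$:
\begin{equation}\label{forward}
p=\frac{\gamma\big(y-\rho\hA_\ell(y)\big)+\rho z}{\gamma+\rho},\qquad y^+=p-\rho\big(\hA_\ell(p)-\hA_\ell(y)\big).
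\end{equation}
A \emph{backward step} with anchor $w$, defined below, produces a point $q$ and replaces the state $\zeta$ by $\zeta^+$.

\begin{center}
\fbox{\begin{minipage}{0.95\textwidth}
\textbf{Conceptual Algorithm S}\smallskip

\textbf{Step 0 (Initialization):} Put $x^0=0$ and $\ell=0$.\smallskip

\textbf{Step 1 (New Stage):} Put $y=x^\ell$ and $z=x^\ell+\gamma\hA_\ell(x^\ell)$, and give $\zeta$ its initial value.\smallskip

\textbf{Step 2 (Inner Loops):} Repeat the following round $K$ times, without resetting $y$ or $\zeta$.

\quad (a) Take $K_A$ forward steps with anchor $z$. With $\bar p$ the mean of their points, put $w=2\bar p-z$.

\quad (b) Take $K_B$ backward steps with anchor $w$. With $\bar q$ the mean of their points, put $z=2\bar q-w$.\smallskip

\textbf{Step 3 (Averaging):} Let $x^{\ell+1}$ be the mean of all points $p$ of the stage. Increase $\ell$ by one, and go to Step 1 if $\ell<L$.\smallskip

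\textbf{Step 4 (Output):} Return $\mcF(x^L)$.
\end{minipage}}
\end{center}

There are two variants. Their output maps $\mcF$ are given in Sections~\ref{secS1} and~\ref{secS2}.

\textbf{Variant S.1} uses only resolvents, with arbitrary stepsizes $\beta_0,\dots,\beta_{L-1}$. Here $L$ is the least integer with $\omega(r_L)\le\eps$. With $\beta=\beta_\ell$ and $\kappa_\ell:=\kappa(r_\ell,\beta_\ell)$, the initial state is $\zeta=x^\ell-\beta\hA_\ell(x^\ell)$, and
\begin{equation}\label{back1}
\zeta'=2J_\beta(\zeta)-\zeta,\qquad q=\frac{\gamma\zeta'+\beta w}{\gamma+\beta},\qquad\zeta^+=2q-\zeta',\qquad K_B:=\Big\lceil\frac{25\kappa_\ell}{\eps_\ell K}\Big\rceil.
\end{equation}

\textbf{Variant S.2} uses selections, and one final resolvent with an arbitrary stepsize $\beta$. Here $L$ is the least integer such that
\begin{equation}\label{L2}
\omega(r_L)\le\eps\quad\text{and}\quad\omega(h)+h/\beta\le\eps,\qquad\text{where } h:=4\sqrt{\beta Rr_L}.
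\end{equation}
With $\sigma:=\eps_\ell r/(40R^2)$, the initial state is $\zeta=x^\ell$, and
\begin{equation}\label{back2}
v\in B(\zeta),\qquad q=\zeta^+=\frac{\gamma(\zeta-\sigma v)+\sigma w}{\gamma+\sigma},\qquad K_B:=\Big\lceil\frac{400R^2}{\eps_\ell^2K}\Big\rceil.
\end{equation}

Finally, we require
\begin{equation}\label{tol}
\eps_\ell\ge\frac{\eps\sqrt{\kappa_\ell}}{2\sum_{j<L}\sqrt{\kappa_j}}\quad\text{in Variant S.1},\qquad\quad \eps_\ell\ge\frac{\eps}{2L}\quad\text{in Variant S.2}.
\end{equation}
These lower bounds use only half of the allowed sum $\eps$.

\section{Convergence Analysis}
Let $(A,B)\in\mcC(\omega,D,R)$. We start with the properties shared by the two variants. Denote by $\hat x^\ell$ the zero of $\hA_\ell+B$, and by $\hat x^{-1}$ a zero of $A+B$ in $B[0,D]$.

\begin{lemma}\label{stage}
If $\|x^\ell-\hat x^\ell\|\le r_\ell$, then $\|x^{\ell+1}-\hat x^\ell\|\le r_{\ell+1}$.
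\end{lemma}
\begin{proof}
Write $\hat x=\hat x^\ell$, $\hat u=-\hA_\ell(\hat x)\in B(\hat x)$ and $\delta=\eps_\ell r/20$. The function
\begin{equation}\label{psi}
\Psi(q;w,u):=\Big\la q-\hat x,\frac{w-q}\gamma-u\Big\ra=\frac{\|w-\hat x-\gamma u\|^2-\|2q-w-\hat x+\gamma u\|^2}{4\gamma}
\end{equation}
is concave in $q$.

\emph{Forward steps.} Put $g=(z-p)/\gamma$ and $E_A(y)=\|y-\hat x\|^2/(2\rho)$. By \eqref{forward}, $y-y^+=\rho(\hA_\ell(p)-g)$, so
\[
\la p-\hat x,\hA_\ell(p)-g\ra=E_A(y)-E_A(y^+)+\frac{\|y^+-p\|^2-\|y-p\|^2}{2\rho}.
\]
Since $\|y^+-p\|\le\rho\,\omega_\ell(\|y-p\|)\le\max\{\|y-p\|,\tau\}$, the last fraction is at most $\tau^2/(2\rho)=\delta$. Strong monotonicity gives
\begin{equation}\label{ineqA}
\frac{\eps_\ell}r\|p-\hat x\|^2\le\la p-\hat x,\hA_\ell(p)+\hat u\ra\le\Psi(p;z,-\hat u)+E_A(y)-E_A(y^+)+\delta.
\end{equation}
The initial value of $E_A$ is at most $r^2\delta/\tau^2\le KK_A\delta$.

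\emph{Backward steps.} We claim that some function $E_B\ge0$, with initial value at most $KK_B\delta$, satisfies
\begin{equation}\label{ineqB}
0\le\Psi(q;w,\hat u)+E_B(\zeta)-E_B(\zeta^+)+\delta.
\end{equation}
Now put $g=(w-q)/\gamma$. In Variant S.1 take $E_B(\zeta)=\|\zeta-\hat x-\beta\hat u\|^2/(4\beta)$. By \eqref{back1}, $\zeta'=q-\beta g$ and $\zeta^+=q+\beta g$. The nonexpansive map $2J_\beta-I$ sends $\hat x+\beta\hat u$ to $\hat x-\beta\hat u$. Hence
\[
\Psi(q;w,\hat u)=E_B(\zeta^+)-\frac{\|\zeta'-\hat x+\beta\hat u\|^2}{4\beta}\ge E_B(\zeta^+)-E_B(\zeta).
\]
In this variant $\eps<\omega(r)$, so $\omega_\ell(r)\le2\omega(r)$. The initial value is therefore at most $(r+2\beta\omega(r))^2/(4\beta)\le5r\kappa_\ell/4\le KK_B\delta$.

In Variant S.2 take $E_B(\zeta)=\|\zeta-\hat x\|^2/(2\sigma)$. By \eqref{back2}, $\zeta-q=\sigma(v-g)$, so
\[
0\le\la\zeta-\hat x,v-\hat u\ra=\Psi(q;w,\hat u)+E_B(\zeta)-E_B(\zeta^+)+\la\zeta-q,v-\hat u\ra-\frac{\|\zeta-q\|^2}{2\sigma}.
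\]
The last two terms add up to at most $\sigma\|v-\hat u\|^2/2\le2\sigma R^2=\delta$. The initial value is at most $r^2/(2\sigma)=400R^2\delta/\eps_\ell^2\le KK_B\delta$. This proves the claim.

\emph{Summation.} Consider a round that takes $z$ to $z^+$. Average \eqref{ineqA} over its forward steps and \eqref{ineqB} over its backward steps, and add. By concavity and \eqref{psi}, the terms in $\Psi$ contribute at most
\[
\Psi(\bar p;z,-\hat u)+\Psi(\bar q;w,\hat u)=\frac{\|z-\hat x+\gamma\hat u\|^2-\|z^+-\hat x+\gamma\hat u\|^2}{4\gamma}.
\]
Initially $\|z-\hat x+\gamma\hat u\|\le r+\gamma\omega_\ell(r)=2r$. Averaging over the $K$ rounds, telescoping, and using the convexity of $\|\cdot\|^2$, we obtain
\[
\frac{\eps_\ell}r\|x^{\ell+1}-\hat x\|^2\le\frac{r^2}{\gamma K}+4\delta\le5\delta=\frac{\eps_\ell r}4. \qedhere
\]
\end{proof}

\begin{proposition}\label{near}
There is $(\tilde x,\tilde u)\in Gr(B)$ with
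\[
\|x^L-\tilde x\|\le r_L,\qquad\|A(\tilde x)+\tilde u\|\le2\eps,\qquad\|A(x^L)+\tilde u\|\le3\eps .
\]
\end{proposition}
\begin{proof}
Put $\hA_{-1}=A$. The monotone operator $\hA_{\ell-1}+B$ takes the value $0$ at $\hat x^{\ell-1}$ and the value $(\eps_\ell/r_\ell)(x^\ell-\hat x^\ell)$ at $\hat x^\ell$. Hence
\[
\|x^\ell-\hat x^\ell\|^2+\|\hat x^\ell-\hat x^{\ell-1}\|^2\le\|x^\ell-\hat x^{\ell-1}\|^2\qquad(\ell<L).
\]
By Lemma~\ref{stage} and induction, $\|x^\ell-\hat x^{\ell-1}\|\le r_\ell$ for all $\ell\le L$. Take $\tilde x=\hat x^{L-1}$ and $\tilde u=-\hA_{L-1}(\tilde x)$. Then $\|\tilde x-x^j\|\le r_j+r_{j+1}+\dots\le2r_j$, so $\|A(\tilde x)+\tilde u\|\le2\sum_j\eps_j\le2\eps$. The last inequality follows from $\omega(r_L)\le\eps$.
\end{proof}

\begin{proposition}\label{countA}
On $\mcC_\nu$, the tolerances can be chosen so that $N_A=O(\eps^{-2/(1+\nu)})$. This holds in Variant S.1 with any stepsizes, and in Variant S.2 with fixed $\beta$.
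\end{proposition}
\begin{proof}
Since $\tau\le r$, we have $r^2/\tau^2=10r\omega_\ell(\tau)/(\eps_\ell\tau)\ge10\omega_\ell(r)/\eps_\ell\ge10$. So a stage makes at most $1+2KK_A\le7r^2/\tau^2$ evaluations. The output maps below add one more. From $\tau^{1+\nu}+\eps\tau^2/r=\eps_\ell r/10$ we get
\[
r^2/\tau^2\le(20r_\ell^\nu/\eps_\ell)^{2/(1+\nu)}+20\eps/\eps_\ell.
\]
Let $\eps_\ell$ be the lower bound in \eqref{tol} plus $\frac\eps2(1-2^{-\nu/2})r_\ell^{\nu/2}$. The first terms are then dominated by a geometric series with sum $O(\eps^{-2/(1+\nu)})$. In Variant S.1 the second term is at most the first, because $\eps_\ell\le\eps<r_\ell^\nu$. In Variant S.2 the second terms add up to at most $40L^2=O(\log^2(1/\eps))$.
\end{proof}

The point $x^L$ is close to a point of small residual, but its own residual may be large. The output maps correct this.

\subsection{Convergence analysis of Variant S.1}\label{secS1}
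\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
\textbf{Output of Variant S.1.} Put $x=x^L$, $r=r_L$, $\beta=\beta_{L-1}$, $\gamma=r/\eps$ and $w=x-\gamma A(x)$. Let $\Phi:\zeta\mapsto\zeta^+$ be given by \eqref{back1}. Run \eqref{halp} from $\zeta^0=x-\beta A(x)$, and return $\mcF(x)=J_\beta(\zeta^j)$ for $j+1=\lceil5(\gamma/\beta+\beta/\gamma)\rceil$.
\end{minipage}}\end{center}

\begin{theorem}\label{thS1}
Variant S.1 is a $12\eps$-method for $\mcC(\omega,D,R)$ with $N_S=0$ and
\[
N_J\le\frac{103}\eps\Big(\sum_{\ell<L}\sqrt{\kappa(r_\ell,\beta_\ell)}\Big)^2 .
\]
This remains true for maximal monotone $B$ with unbounded range.
\end{theorem}
\begin{proof}
The map $\Phi(\zeta)=\big((\gamma-\beta)\zeta'+2\beta w\big)/(\gamma+\beta)$ is nonexpansive. For $\zeta=y+\beta v$ with $(y,v)\in Gr(B)$,
\[
\zeta-\Phi(\zeta)=\frac{2\beta}{\gamma+\beta}(y+\gamma v-w).
\]
Hence $\zeta^\circ=y^\circ+\beta(w-y^\circ)/\gamma$, with $y^\circ=J_\gamma(w)$, is a fixed point. By Proposition~\ref{near}, $\|w-\tilde x-\gamma\tilde u\|\le4r$, so $\|y^\circ-\tilde x\|\le4r$ and $\|y^\circ-x\|\le5r$. Also $\zeta^0-\zeta^\circ=(1-\beta/\gamma)(x-y^\circ)$. Let $(y,v)$ be the answer to the last call. Proposition~\ref{halpern} gives
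\[
\|y+\gamma v-w\|\le\frac{|\gamma^2-\beta^2|}{\beta\gamma}\cdot\frac{5r}{j+1}\le r.
\]
Thus $\|(y-\tilde x)+\gamma(v-\tilde u)\|\le5r$. By monotonicity, $\|y-\tilde x\|\le5r$ and $\|v-\tilde u\|\le5\eps$. Therefore $\|A(y)+v\|\le2\eps+\omega(5r)+5\eps\le12\eps$.

In stage $\ell$ we have $K\le42\omega(r_\ell)/\eps_\ell\le21\kappa_\ell/\eps_\ell$, so the stage uses $KK_B\le46\kappa_\ell/\eps_\ell$ resolvents. In the output step, $\gamma/\beta+\beta/\gamma\le2\kappa_{L-1}/\eps$, because $\eps<\omega(r_{L-1})$. This step thus uses at most $11\kappa_{L-1}/\eps$ resolvents, and \eqref{tol} gives the bound. The range of $B$ played no role for this variant.
\end{proof}

\subsection{Convergence analysis of Variant S.2}\label{secS2}
Here we average selections near $x^L$, and one resolvent turns the average into a point of the graph. The last step is an instance of the Br{\o}ndsted--Rockafellar property of enlargements \cite{bs}.

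\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
\textbf{Output of Variant S.2.} Put $y^0=x=x^L$, $r=r_L$, $K'=\lceil25R^2/\eps^2\rceil$ and $\sigma'=r/(K'\eps)$. For $0\le j<K'$ take $v^j\in B(y^j)$ and $y^{j+1}=y^j-\sigma'(A(x)+v^j)$. With $\bar v$ the mean of the $v^j$, return $\mcF(x)=J_\beta(x+\beta\bar v)$.
\end{minipage}}\end{center}

\begin{theorem}\label{thS2}
Variant S.2 is a $9\eps$-method for $\mcC(\omega,D,R)$ with $N_J=1$ and $N_S\le1800L^3R^2/\eps^2$.
\end{theorem}
\begin{proof}
By Proposition~\ref{near}, $\|A(x)+v^j\|\le3\eps+2R\le5R$ and $\la A(x)+v^j,y^j-\tilde x\ra\ge-3\eps\|y^j-\tilde x\|$. Hence
\[
\|y^{j+1}-\tilde x\|^2\le\|y^j-\tilde x\|^2+6\sigma'\eps\|y^j-\tilde x\|+25\sigma'^2R^2 .
\]
Summing, $\Delta=\max_{j\le K'}\|y^j-\tilde x\|$ satisfies $\Delta^2\le2r^2+6r\Delta$, so $\Delta\le7r$. Therefore $\|y^j-x\|\le8r$ for all $j$, and $\|A(x)+\bar v\|=\|y^{K'}-x\|/(K'\sigma')\le8\eps$.

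Let $y=\mcF(x)$ and $v=\bar v+(x-y)/\beta\in B(y)$. Then
\[
0\le\frac1{K'}\sum_{j<K'}\la y-y^j,v-v^j\ra\le-\frac{\|y-x\|^2}\beta+16Rr,
\]
so $\|y-x\|\le h$. By \eqref{L2}, $\|A(y)+v\|\le\omega(h)+8\eps+h/\beta\le9\eps$.

Since $K\le42R/\eps_\ell$, stage $\ell$ uses at most $442R^2/\eps_\ell^2\le1768L^2R^2/\eps^2$ selections. The output step uses at most $26R^2/\eps^2$.
\end{proof}

\section{Lower Bounds}
The forward operator of our examples is a fast rotation near the origin, cut off so as to be bounded. Let $n$ be even, and fix a matrix $Q$ with $Q^\top=-Q$ and $Q^2=-I$. With $\phi(t)=\min\{1,\max\{0,3-t\}\}$, define
\[
V(x):=\phi(\|x\|)\,Qx+3\big(P_{B[0,3]}(x)-P_{B[0,1]}(x)\big).
\]

\begin{lemma}\label{rotation}
The operator $V$ is monotone and $6$-Lipschitz, and its range lies in $B[0,7]$. If $\|x\|\le1$, then $V(x)=Qx$. If also $\|y\|\ge3$, then $\la V(y)-V(x),y-x\ra\ge2\|y-x\|$.
\end{lemma}
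\begin{proof}
Let $x=te$ with $\|e\|=1$ and $t>0$, $t\notin\{1,2,3\}$. The Jacobian of the first summand is $\phi(t)Q+t\phi'(t)(Qe)e^\top$, of norm at most $3$. Its quadratic form at $d$ is $t\phi'(t)\la d,Qe\ra\la d,e\ra$. This is at least $-\frac32\|d\|^2$ for $2<t<3$, and vanishes otherwise. The Jacobian of the second summand is symmetric, with eigenvalues $3g'(t)$ and $3g(t)/t$, where $g(t)=\min\{t,3\}-\min\{t,1\}$. They lie in $[0,3]$, and are at least $\frac32$ for $2<t<3$. A segment contains only finitely many points with $t\in\{0,1,2,3\}$, so integration gives monotonicity and the Lipschitz bound.

The two summands are orthogonal, of norms at most $2$ and $6$. The formula on the unit ball is clear. For $\|x\|\le1$ and $\|y\|\ge3$ we have $V(y)=6y/\|y\|$, so $\la V(y),y-x\ra\ge6(\|y\|-1)\ge3\|y-x\|$, while $\|V(x)\|\le1$.
\end{proof}

The next proposition constructs $B$ while the calls are being made. A candidate solution moves in a new direction at each call, and the weight $\chi(\beta)$ bounds the squared relative length of that move.

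\begin{proposition}\label{adversary}
Let $0<\eps\le a\le M$, $\varrho>0$, $N\in\mathbb N$ and $n=4N+8$. Put $A(x)=aV(x/\varrho)$ and
\[
\chi(\beta):=\frac{120\,\eps^2/M^2+20\,\eps\beta/\varrho}{1+(\beta a/\varrho)^2}.
\]
Any sequence of at most $N+1$ calls can be answered, one call at a time, so that at every moment all the answers agree with an operator $B:\RR^n\to B[0,2M]$ for which:
\begin{enumerate}
\item $B$ is monotone and $M^2/(\eps\varrho)$-Lipschitz, and $A+B$ has a zero in $B[0,3\varrho]$;
\item if the weights $\chi(\beta)$ of the calls made have sum at most $1$, and the last call is $(0,\hat y)$, then $\|A(\hat y)+B(\hat y)\|>\eps$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $\lambda=\eps\varrho/M^2$, $s=5\eps\varrho$ and $\Lambda=a/\varrho$. We shall take $B=T_\lambda$ for a maximal monotone $T$. The answer to $(\beta,z)$ is then $(y+\lambda v,v)$, where $(y,v)\in Gr(T)$ and $y+(\beta+\lambda)v=z$.

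As long as the total weight is at most $1$, we maintain a monotone set $G\subset\RR^n\times B[0,2M]$, consisting of these pairs $(y,v)$, and a point $x$. We require that $\|x\|^2/\varrho^2$ be at most the total weight and that, with $u:=-\Lambda Qx=-A(x)$,
\begin{equation}\label{slack}
\la y-x,v-u\ra\ge s\qquad\text{for all }(y,v)\in G.
\end{equation}
Initially $G=\emptyset$ and $x=0$.

\emph{Answering a call.} Let $(\beta,z)$ be a call that keeps the total weight at most $1$. Put
\[
b=\beta+\lambda,\qquad t=\min\{M,\sqrt{s/b}\},\qquad h=s/t+bt.
\]
Then $h\le2s/t$, so $h^2\le4s^2/M^2+4bs$. Choose $\xi$ with
\[
\|\xi\|^2=\frac{h^2}{1+b^2\Lambda^2}\le\varrho^2\chi(\beta),
\]
such that $\xi$ and $Q\xi$ are orthogonal to $z$, $x$, $u$ and both components of every pair in $G$. This imposes at most $4N+6<n$ linear conditions. Define
\[
\eta=-\Lambda Q\xi,\qquad x^+=x+\xi,\qquad u^+=u+\eta,\qquad d=\xi+b\eta,\qquad q=-td/h .
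\]
We have $\|x^+\|^2=\|x\|^2+\|\xi\|^2$, as required. Moreover $\la\xi,\eta\ra=0$, $\|d\|=h$, and
\begin{equation}\label{key}
\la q,d\ra+b\|q\|^2=-th+bt^2=-s.
\end{equation}

Consider the auxiliary pair $(x^++bq,\,u^++q)$. Its second component has norm at most $a+M\le2M$. For $(y,v)\in G$, orthogonality, \eqref{slack} and \eqref{key} give
\[
\la y-x^+-bq,\,v-u^+-q\ra=\la y-x,v-u\ra+\la\xi+bq,\eta+q\ra\ge s-s=0 .
\]
By Proposition~\ref{extension}, $G$ and the auxiliary pair lie in a maximal monotone graph with range in $B[0,2M]$. Let $(y,v)$ be the point of this graph with $y+bv=z$. Since $(y-x^+)+b(v-u^+)=z-x-bu-d$, and $q$ is orthogonal to $z$, $x$ and $u$,
\[
0\le\la y-x^+-bq,\,v-u^+-q\ra=\la y-x^+,v-u^+\ra+\la q,d\ra+b\|q\|^2=\la y-x^+,v-u^+\ra-s .
\]
So the new pair satisfies \eqref{slack} with respect to $(x^+,u^+)$. For the old pairs the left side of \eqref{slack} changes by $\la\xi,\eta\ra=0$. We add $(y,v)$ to $G$, answer accordingly, replace $x$ by $x^+$, and discard the auxiliary pair.

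\emph{The operator.} At any moment, Proposition~\ref{extension} extends $G\cup\{(x,u)\}$ to a maximal monotone $T$ with range in $B[0,2M]$, and $B=T_\lambda$ agrees with the answers. If a call would raise the total weight above $1$, we fix this $B$ and use it to answer that call and all later ones.

Let $y\in\RR^n$ and $v=B(y)$. Since $\lambda\la v,v-u\ra\ge-\lambda a^2/4\ge-\eps\varrho/4$,
\begin{equation}\label{final}
\la y-x,A(y)+B(y)\ra\ge\la y-x,A(y)-A(x)\ra+\la y-\lambda v-x,v-u\ra-\frac{\eps\varrho}4 .
\end{equation}
The first two terms on the right are nonnegative. If $\|y\|\ge3\varrho$, the first is at least $2a\|y-x\|\ge\eps\|y-x\|+2\eps\varrho$ by Lemma~\ref{rotation}. Thus
\begin{equation}\label{coercive}
\la y-x,A(y)+B(y)\ra>\eps\|y-x\|\qquad\text{whenever }\|y\|\ge3\varrho.
\end{equation}
By Brouwer's theorem, the variational inequality for $A+B$ on $B[0,3\varrho]$ has a solution. By \eqref{coercive} it is an interior point, hence a zero. This proves (i).

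In the situation of (ii), the case $\|\hat y\|\ge3\varrho$ is covered by \eqref{coercive}. Otherwise $\|\hat y-x\|\le4\varrho$. The pair $(\hat y-\lambda B(\hat y),B(\hat y))$ belongs to $G$, so by \eqref{slack} the right side of \eqref{final} at $\hat y$ is at least $s-\eps\varrho/4>4\eps\varrho$. This proves (ii).
\end{proof}

We now place one such example at each of several scales.

\begin{theorem}\label{lower}
Let $c_0=10^{-6}$ and $k\ge0$. Let $s_0,\dots,s_k\in(0,D]$ satisfy $\omega(s_{j+1})\le\omega(s_j)/2$ and $\omega(s_k)\ge72\eps$. Consider an $\eps$-method for $\mcC(\omega,D,R)$ with $N_J+N_S<\infty$. There is a pair in the class, with $B$ single-valued and Lipschitz, on which the parameters $\beta_1,\beta_2,\dots$ of its calls, together with $\beta_0:=0$, satisfy
\begin{equation}\label{weights}
\sum_{i\ge0}\frac{(k+1)\,\eps^2/R^2+\eps\beta_i/s_j}{1+\big(\beta_i\,\omega(s_j)/s_j\big)^2}>c_0\qquad\text{for every }j=0,\dots,k.
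\end{equation}
This holds even if $A$ is given to the method in advance.
\end{theorem}
\begin{proof}
Let $N=N_J+N_S$. Take the product of $k+1$ copies of $\RR^{4N+8}$. In block $j$ use Proposition~\ref{adversary} with
\[
\varrho_j=\frac{s_j}6,\qquad a_j=\frac{\omega(s_j)}{72},\qquad M_j=a_j+\frac R{4\sqrt{k+1}} .
\]
Let $A$ and $B$ be the products of the block operators, and answer each call blockwise. Note that $A$ does not depend on the calls.

We check that $(A,B)$ is in the class at every moment. Let two points be at distance $t>0$, and their $j$th blocks at distance $t_j$. By Lemma~\ref{rotation}, the $j$th blocks of their images under $A$ differ by at most $\frac12\omega(s_j)\min\{t_j/s_j,1\}$. If $s_j\ge t$, this is at most $\frac12t_j\omega(t)/t$. Over the indices with $s_j<t$, we have $\sum\omega(s_j)^2\le\frac43\omega(t)^2$. The squared distance of the images is therefore at most $(\frac14+\frac13)\omega(t)^2$, and $A$ has modulus $\omega$. The values of $B$ have norm at most $2(\sum a_j^2)^{1/2}+R/2\le R$. Concavity of $\omega$ gives $s_{j+1}\le s_j/2$, so there is a zero of norm at most $\frac12(\sum s_j^2)^{1/2}\le D$.

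Hence the method stops after at most $N$ calls. Submit its output $\hat y$ as a further call $(0,\hat y)$, and take the resulting pair. The residual of $\hat y$ is at most $\eps$ in each block. By Proposition~\ref{adversary}(ii), the total weight exceeds $1$ in each block. Finally, the weight of $\beta$ in block $j$ is at most
\[
\frac{1920(k+1)\eps^2/R^2+120\,\eps\beta/s_j}{1+\big(\beta\omega(s_j)/(12s_j)\big)^2},
\]
which is at most $144\cdot1920<1/c_0$ times the corresponding term of \eqref{weights}.
\end{proof}

The term of \eqref{weights} for a selection is $(k+1)\eps^2/R^2$. The term for a resolvent with stepsize $\beta$ is at most
\begin{equation}\label{term}
(k+1)\eps^2/R^2+\eps/\kappa(s_j,\beta).
\end{equation}

\subsection{Stepsizes in a fixed interval}
Fix $0<\check\beta\le\hat\beta<\infty$, as in \cite{dm}. For $0<\eps\le\omega(D)$ define
\[
\Gamma(\eps):=\max_{\omega^{-1}(\eps)\le r\le D}\ \min_{\check\beta\le\beta\le\hat\beta}\kappa(r,\beta).
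\]

\begin{corollary}\label{dichotomy}
Let $\eps\le\min\{\omega(D)/72,\check\beta R^2/D\}$. Every $\eps$-method for $\mcC(\omega,D,R)$ with stepsizes in $[\check\beta,\hat\beta]$, even one that knows $A$, satisfies
\[
N_J\ge\frac{c_0\,\Gamma(72\eps)}{4\eps}\qquad\text{or}\qquad N_S+1\ge\frac{c_0R^2}{2\eps^2}.
\]
\end{corollary}
\begin{proof}
We may assume that both numbers are finite. Apply Theorem~\ref{lower} with $k=0$ and with $s_0$ attaining $\Gamma(72\eps)$. For $\beta\ge\check\beta$ we have $\eps^2/R^2\le\eps\beta/s_0$, so the term of a resolvent is at most $2\eps/\kappa(s_0,\beta)$. Hence $(N_S+1)\eps^2/R^2+2\eps N_J/\Gamma(72\eps)>c_0$.
\end{proof}

Theorem~\ref{thS1} gives $N_J\le103L^2\Gamma(\eps)/\eps$ for suitable stepsizes in the interval. Together with Theorem~\ref{thS2}, this shows that both alternatives are attained for every modulus, up to a constant factor in the accuracy and a power of the number of stages.

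For example, let $D=1$ and $\omega(t)=1/(2-\log t)$ on $(0,1]$, continued by its tangent at $1$. Then $\Gamma(\eps)\ge\check\beta\eps^2e^{1/\eps-2}$. A method with bounded stepsizes and $o(\eps^{-2})$ selections therefore needs $e^{\Omega(1/\eps)}$ resolvents. With $\beta_\ell=r_\ell/\omega(r_\ell)$ we have $\kappa_\ell=O(1/(\ell+1))$ and $L=O(1/\eps)$, so Variant S.1 needs only $O(\eps^{-2})$.

We can now prove the main result.

\begin{theorem}\label{main}
Let $0<\nu\le1$ and $\alpha=\max\{1,1/\nu-1\}$. Among $\eps$-methods for $\mcC_\nu$ with stepsizes in $[\check\beta,\hat\beta]$:
\begin{enumerate}
\item for some $c>0$ and all small $\eps$, every method has $N_J\ge c\,\eps^{-\alpha}$ or $N_S\ge c\,\eps^{-2}$, even if it knows $A$;
\item some method has $N_S=0$, with $N_J=O(\eps^{-\alpha})$ if $\nu\ne1/2$ and $N_J=O(\eps^{-1}\log^2(1/\eps))$ if $\nu=1/2$;
\item some method has $N_J=1$ and $N_S=O(\eps^{-2}\log^3(1/\eps))$.
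\end{enumerate}
Among $\eps$-methods for $\mcC_\nu$ with arbitrary stepsizes:
\begin{enumerate}[start=4]
\item some method has $N_S=0$ and $N_J=O(\eps^{-1})$;
\item every method has $N_J+N_S=\Omega(\eps^{-1})$ and $N_A=\Omega(\eps^{-2/(1+\nu)})$.
\end{enumerate}
The methods in {\rm(ii)--(iv)} have $N_A=O(\eps^{-2/(1+\nu)})$.
\end{theorem}
\begin{proof}
Here $\kappa(r,\beta)=r/\beta+\beta r^{2\nu-1}$.

(i) The choices $r=1$ and $r=(72\eps)^{1/\nu}$ give $\Gamma(72\eps)\ge\max\{2,\check\beta(72\eps)^{2-1/\nu}\}$. Apply Corollary~\ref{dichotomy}.

For (ii)--(iv), run the algorithm with $\eps/12$ in place of $\eps$, and with the tolerances of Proposition~\ref{countA}. In each case $L=O(\log(1/\eps))$.

(ii) Use Theorem~\ref{thS1} with $\beta_\ell=\check\beta$. Then $\sqrt{\kappa_\ell}=O(r_\ell^{\nu-1/2})$, and $r_{L-1}^\nu>\eps/12$. The sum of the $\sqrt{\kappa_\ell}$ is $O(1)$ for $\nu>1/2$, $O(L)$ for $\nu=1/2$, and $O(\eps^{1-1/(2\nu)})$ for $\nu<1/2$.

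(iii) Use Theorem~\ref{thS2} with $\beta=\check\beta$.

(iv) Use Theorem~\ref{thS1} with $\beta_\ell=r_\ell^{1-\nu}$, so that $\kappa_\ell=2r_\ell^\nu$.

(v) The first bound follows from Theorem~\ref{lower} with $k=0$ and $s_0=1$, by \eqref{term} and $\kappa(1,\beta)\ge2$. For the second, let $\eps\le1/21$ and $N=N_A<\infty$. Use Proposition~\ref{adversary} with $\varrho=1/3$, $a=\eps$ and $M=\eps(21\eps)^{-1/(1+\nu)}$. At points at distance $t$, the values of $A+B$ differ by at most
\[
21\min\{M^2t/\eps,\,M\}\le21M^{1+\nu}\eps^{-\nu}t^\nu=t^\nu.
\]
So $(A+B,0)\in\mcC_\nu$. Treat each forward evaluation for this pair, and the output, as a selection of $B$. Part (ii) of the proposition gives $120(N_A+1)\eps^2/M^2>1$.
\end{proof}

\begin{corollary}
For $\eps$-methods for $\mcC_\nu$ with stepsizes in $[\check\beta,\hat\beta]$, the least value of $N_A+N_J+N_S$ is $\Theta(\eps^{-2/(1+\nu)})$ if $\nu\ge\sqrt2-1$, and $\Theta(\eps^{1-1/\nu})$ if $1/3\le\nu\le\sqrt2-1$. If $\nu<1/3$, it is $\Omega(\eps^{-2})$ and $O(\eps^{-2}\log^3(1/\eps))$. With arbitrary stepsizes it is $\Theta(\eps^{-2/(1+\nu)})$ for all $\nu$.
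\end{corollary}
\begin{proof}
In Theorem~\ref{main}, $\alpha\le2/(1+\nu)$ exactly when $\nu^2+2\nu\ge1$, and $\alpha\le2$ exactly when $\nu\ge1/3$. At $\nu=1/2$ the logarithms are absorbed by $\eps^{-4/3}$.
\end{proof}

\subsection{A limited number of stepsizes}
For $\nu<1/2$ we now relax the restriction. The stepsizes may be arbitrary, may depend on $\eps$, and may be chosen adaptively, but they take at most $k$ different values in each run.

\begin{theorem}\label{few}
Let $0<\nu<1/2$, $\theta=1-2\nu$ and $\alpha_k=1/(1-\theta^k)$. Consider $\eps$-methods for $\mcC_\nu$ with at most $k$ different stepsizes.
\begin{enumerate}
\item For fixed $k\ge1$, every method has $N_J+N_S=\Omega(\eps^{-\min\{2,\alpha_k\}})$, and some method has $N_S=0$ and $N_J=O(\eps^{-\alpha_k})$.
\item Let $k_\eps=\log\log(1/\eps)/\log(1/\theta)$. The bound $N_J+N_S=O(1/\eps)$ requires $k\ge k_\eps-O(1)$, and is attained with $k\le k_\eps+O(1)$.
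\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Lower bounds.} Let $N=N_J+N_S<\infty$ and $H=\max\{2^{1/(2\nu)},2(N+1)\eps/c_0\}$. Define $s_j$ by $s_j^\nu=H^{1-\theta^{-j}}$. Then $s_0=1$ and $s_{j+1}\le s_{j+1}^\theta=s_j/H^2$, so $s_{j+1}^\nu\le s_j^\nu/2$. We claim that
\begin{equation}\label{alternative}
(k+1)(N+1)>\frac{c_0R^2}{2\eps^2}\qquad\text{or}\qquad H^{\theta^{-k}-1}>\frac1{72\eps}.
\end{equation}
Suppose both fail. Then Theorem~\ref{lower} applies. By \eqref{term}, for each $j\le k$ the run uses a stepsize $\beta$ with $\kappa(s_j,\beta)=s_j/\beta+\beta s_j^{-\theta}<H$. This $\beta$ lies in $(s_j/H,Hs_j^\theta)$. These $k+1$ intervals are disjoint, since $Hs_{j+1}^\theta=s_j/H$. This contradiction proves \eqref{alternative}.

For fixed $k$ and small $\eps$, the second alternative gives $N=\Omega(\eps^{-\alpha_k})$, and the first gives $N=\Omega(\eps^{-2})$. If $N=O(1/\eps)$, then $H$ is bounded, and \eqref{alternative} gives $k=\Omega(1/\eps)$ or $\theta^{-k}=\Omega(\log(1/\eps))$. In both cases $k\ge k_\eps-O(1)$.

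\emph{Upper bounds.} We use Theorem~\ref{thS1}; the factor $12$ in its accuracy does not affect the claims. All stages have $r_\ell^\nu>\eps$. Suppose that $s_0>s_1>\dots$ and $H_j>0$ satisfy $s_{j+1}^\theta=s_j/H_j^2$. In the stages with $s_{j+1}<r_\ell\le s_j$ take $\beta_\ell=s_j/H_j$. Then
\[
\kappa_\ell=H_j\big(r_\ell/s_j+(s_{j+1}/r_\ell)^\theta\big),
\]
so these stages contribute $O(\sqrt{H_j})$ to $\sum_\ell\sqrt{\kappa_\ell}$, with a constant depending only on $\nu$.

For (i), take $H_j=H=\eps^{1-\alpha_k}$ and $s_j^\nu=H^{1-\theta^{-j}}$. Then $s_0=1$ and $s_k^\nu=\eps$, so $k$ stepsizes cover all stages, and $N_J=O(H/\eps)$.

For (ii), take $H_j=2^{-j}$ and $s_j=2^{-m_j}$, where $m_j=\theta^{-j}+2\sum_{i\ge0}(i+j)\theta^i$. This sequence increases and satisfies $\theta m_{j+1}=m_j-2j$, as required. Use $\beta_\ell=1$ in the boundedly many stages with $r_\ell>s_0$. Then $\sum_\ell\sqrt{\kappa_\ell}=O(1)$, and $s_j^\nu\le\eps$ as soon as $\theta^{-j}\ge\nu^{-1}\log_2(1/\eps)$.
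\end{proof}

\section{Conclusions}
We have found the optimal exponents \eqref{diagram} for deterministic methods that use the operations of \cite{dm} on one inclusion with a H\"older forward operator and a backward operator of bounded range. For $\nu<1/2$, bounded stepsizes force either polynomially more resolvents than free stepsizes or of order $\eps^{-2}$ selections. Accepting the selections, up to a logarithmic factor, reduces the number of resolvents to one.

Two logarithmic gaps remain: in the number of resolvents at $\nu=1/2$, and in the number of selections. Our algorithm uses $\omega$ and $D$, which the algorithms of \cite{dm} do not need. We make no claim about randomized methods, fixed dimension, or weaker accuracy measures such as $\|x-J_\beta(x-\beta A(x))\|$. For systems with $m\ge2$ the lower bounds hold, but we do not claim that they are attained.

\end{document}
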